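\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\co}{conv}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\begin{document}

\noindent
{\Large\bf A sharp asymptotic bound for the mean number of facets of convex hulls of independent centered Gaussian vectors}
\vspace{15pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent centered Gaussian vectors in $\R^d$, where $d\ge2$ is fixed, and let $W_n=\co\{X_1,\ldots,X_n\}$. Write $f_k(W_n)$ for the number of proper $k$-dimensional faces of $W_n$, and put $b(n)=\sqrt{2\ln n}$.

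Two classical results describe $W_n$ when all the vectors have the same nondegenerate law. By Goodman's theorem \cite{G}, with probability 1,
\begin{equation}\label{good}
\frac1{b(n)}W_n\to{\cal E}
\end{equation}
in the Hausdorff metric, where ${\cal E}$ is the concentration ellipsoid. By the theorem of R\'enyi and Sulanke \cite{RS} for $d=2$ and of Raynaud \cite{R} for $d\ge3$,
\begin{equation}\label{ray}
\E f_{d-1}(W_n)\sim\Lambda_d(n):=\frac{2^d}{\sqrt d}\,(\pi\ln n)^{(d-1)/2}.
\end{equation}
These two statements have since been developed in different ways.

-- The ellipsoid in (\ref{good}) persists under weak dependence \cite{DP1}, and when the laws of the $X_n$ only converge \cite{DP2}.

-- It disappears when the covariances are arbitrary. Centrally symmetric polytopes were obtained as limits in \cite{DP2}, and Davydov \cite{D} recently obtained every centrally symmetric compact convex set.

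-- Formula (\ref{ray}) has been supplemented by the means of all face numbers \cite{AS,BV}, a central limit theorem \cite{BVu} and variance asymptotics \cite{CY}, all for identically distributed vectors. The closest results we know of for different laws come from smoothed analysis \cite{DGGT}. There the means vary, the law of the noise is common, and the estimates concern orders of magnitude.

Davydov's example raises a question. A free choice of covariances gives complete control over the shape of $W_n$. Can it also make $W_n$ combinatorially more complex, and what does the limit shape say about this complexity?

This note answers both parts for the mean number of facets, with exact asymptotic constants, in every dimension. For independent centered Gaussian vectors, no choice of covariances exceeds (\ref{ray}) asymptotically. If the hulls have a limit shape $V$ with nonempty interior, then the largest possible constant is that of (\ref{ray}) multiplied by the normalized centro-affine surface area of $V$. In particular, among Davydov's limit bodies only ellipsoids are compatible with (\ref{ray}). The part played by centro-affine area here may be compared with that of affine surface area for uniform samples from a convex body \cite{Sch}.

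\section{The main results}

We write $|\cdot|$ for the Euclidean norm and for volume, $\kappa_k$ for the volume of the unit ball of $\R^k$, and $M_K$ for the support function of $K$. Let ${\cal K}$ be the class of compact convex sets $V=-V\subset\R^d$ with nonempty interior. For $V\in{\cal K}$, Alexandrov's theorem gives $M_V$ a second order expansion almost everywhere. Put
\[
\omega_V(\xi)=\frac{\sqrt{\det\nabla^2(M_V^2/2)(\xi)}}{M_V(\xi)^d},\qquad
\Omega(V)=\frac1{d\kappa_d}\int_{S^{d-1}}\omega_V(u)\,du .
\]
On the sphere $\omega_V=(F_V/M_V^{d-1})^{1/2}$, where $F_V$ is the product of the principal radii of curvature. Thus $\Omega$ is the centro-affine surface area, normalized to equal $1$ on ellipsoids. It vanishes on polytopes. Since $F_V$ is the density of the absolutely continuous part of the surface area measure,
\begin{equation}\label{L2}
\int_{S^{d-1}}M_V^d\,\omega_V^2\,du=\int_{S^{d-1}}M_VF_V\,du\le d|V| .
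\end{equation}
We also have $\int_{S^{d-1}}M_V^{-d}\,du=d|V^\circ|$, where $V^\circ$ is the polar body. The Blaschke--Santal\'o inequality states that $|V||V^\circ|\le\kappa_d^2$, with equality only for ellipsoids (see \cite{S}). By the Cauchy--Schwarz inequality,
\begin{equation}\label{sant}
\Omega(V)\le1,\quad\text{with equality if and only if $V$ is an ellipsoid.}
\end{equation}

\begin{teo}\label{T1}
For every $d\ge2$, as $n\to\infty$,
\[
\sup\,\E f_{d-1}(W_n)\sim\frac{2^d}{\sqrt d}\,(\pi\ln n)^{(d-1)/2},
\]
where the supremum is over all independent centered Gaussian vectors $X_1,\ldots,X_n$ in $\R^d$, with arbitrary, possibly singular, covariance matrices.
\end{teo}

\begin{teo}\label{T2}
Let $d\ge2$ and $V\in{\cal K}$.

{\rm(i)} If $\{X_k\}$ are independent centered Gaussian vectors and $W_n/c_n\to V$ in probability for some constants $c_n>0$, then
\[
\limsup_n\frac{\E f_{d-1}(W_n)}{\Lambda_d(n)}\le\Omega(V).
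\]

{\rm(ii)} There are independent centered Gaussian vectors $\{X_k\}$ with $\sup_k\E|X_k|^2<\infty$ such that $W_n/b(n)\to V$ with probability $1$ and
\[
\lim_n\frac{\E f_{d-1}(W_n)}{\Lambda_d(n)}=\Omega(V).
\]
\end{teo}

\begin{cor}\label{C}
Let $\{X_k\}$ be independent centered Gaussian vectors in $\R^d$.

{\rm(a)} For all $n\ge2$ and $0\le k\le d-1$, we have $\E f_k(W_n)\le C_d(\ln n)^{(d-1)/2}$, with $C_d$ depending only on $d$.

{\rm(b)} For $d=2,3$, nondegenerate identically distributed vectors asymptotically maximize $\E f_k(W_n)$ for every $k$, including $k=0$.

{\rm(c)} If {\rm(\ref{ray})} holds and $W_n/c_n\to V\in{\cal K}$ in probability, then $V$ is an ellipsoid.
\end{cor}

\noindent{\bf Proof.}
Throughout, $m=d-1$, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $I=\varphi\circ\Phi^{-1}$. Recall that $I(0)=I(1)=0$ and $II''=-1$.

We first study an auxiliary model. In it, the density of facets with a given normal is the mean volume of a random simplex drawn from a tilted law. The normal law does not maximize this volume for a given covariance: on the line the uniform law does better. The sharp bound appears only after averaging over nearby normals, which is done in Steps 2--4. Steps 5 and 6 transfer it to Gaussian vectors, and Step 7 constructs the extremal sequences.

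\medskip\noindent{\bf Step 1. An auxiliary model.}
Let $\nu$ be a probability measure on $\R^m$ with finite mean $\bar u$. For $0\le a\le1$ put
\begin{gather*}
D(\nu)=\int\big|\det\big((u_1,1),\ldots,(u_d,1)\big)\big|\,d\nu(u_1)\cdots d\nu(u_d),\\
K_\nu(a)=\Big\{\int\chi(u)(u-\bar u)\,d\nu:\ 0\le\chi\le1,\ \int\chi\,d\nu=a\Big\}.
\end{gather*}
Up to translations, the sets $K_\nu(a)$ are the parallel sections of the lift zonoid $\{\int\chi(u)(u,1)\,d\nu:0\le\chi\le1\}$ of \cite{KM}. This convex set has volume $D(\nu)/d!$, see \cite{V}. Hence
\begin{equation}\label{lift}
D(\nu)=d!\int_0^1|K_\nu(a)|\,da .
\end{equation}
For the standard Gaussian measure $\gamma$, the set $K_\gamma(a)$ is the ball of radius $I(a)$. Put
\[
A=\frac{D(\gamma)}d=m!\,\kappa_m\int_0^1I(a)^m\,da=\frac{m!\,\kappa_m}{(2\pi)^{m/2}\sqrt d}.
\]
Since $d!\,\kappa_d\kappa_{d-1}=2^d\pi^{d-1}$, we have
\begin{equation}\label{const}
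\Lambda_d(n)=d\kappa_d\,A\,b(n)^m .
\end{equation}

For $p\ge3$, let $\zeta,\zeta_1,\zeta_2,\ldots$ be independent with $\PP\{\zeta\le t\}=\exp(-t^{-p})$, $t>0$. For a finite family $y=(y_i)$ in $\R^d$ put
\[
N_p(y)=\E f_{d-1}\big(\co\{\pm\zeta_iy_i\}\big),\qquad
H(\xi)=\Big(\sum_i|\la\xi,y_i\ra|^p\Big)^{1/p},
\]
and let $Z=Z_p(y)$ be the convex set with support function $H$. The number $N_p(y)$ is invariant under invertible linear maps. It is zero if $y$ does not span $\R^d$.

\begin{prop}\label{P}
We have $N_p(y)\le C_d\,p^{m/2}$ for all $p\ge3$ and all $y$. If $p_j\to\infty$ and $Z_{p_j}(y^{(j)})\to V\in{\cal K}$, then
\[
\limsup_j\,p_j^{-m/2}N_{p_j}(y^{(j)})\le d\kappa_d\,A\,\Omega(V).
\]
\end{prop}

We prove the first assertion now and the second in Step 4. Suppose that $y$ spans $\R^d$. Almost surely, the facets correspond to the pairs $(J,\xi)$ such that $y_J=(y_i)_{i\in J}$ is a basis, $|\la\xi,y_i\ra|=1/\zeta_i$ for $i\in J$, and $|\la\xi,y_i\ra|<1/\zeta_i$ for $i\notin J$. Since $\PP\{1/\zeta>t\}=e^{-t^p}$, the change of variables $\xi\mapsto(\la\xi,y_i\ra)_{i\in J}$ gives
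\[
N_p(y)=\int_{\R^d}\sum_{\#J=d}|\det y_J|\prod_{i\in J}\big(p|\la\xi,y_i\ra|^{p-1}\big)\,e^{-H(\xi)^p}\,d\xi .
\]
Integrating along rays, we get $N_p(y)=p^{m/2}\int_{S^{d-1}}q(u)\,du$, where
\begin{equation}\label{q}
q(\xi)=\frac{p^{m/2}}d\sum_{i_1,\ldots,i_d}\pi_{i_1}\cdots\pi_{i_d}
\Big|\det\Big(\frac{y_{i_1}}{\la\xi,y_{i_1}\ra},\ldots,\frac{y_{i_d}}{\la\xi,y_{i_d}\ra}\Big)\Big|
\end{equation}
and $\pi_i=|\la\xi,y_i\ra|^p/H(\xi)^p$. Indices with $\pi_i=0$ are omitted.

By the Cauchy--Schwarz inequality and the Cauchy--Binet formula, the sum in (\ref{q}) is at most $(d!\det\Sigma)^{1/2}$, where
\[
\Sigma=\sum_i\pi_i\frac{y_iy_i^\top}{\la\xi,y_i\ra^2}
=\frac{\nabla^2(H^p)}{p(p-1)H^p}
=\frac1{H^2}\Big(\frac{H\nabla^2H}{p-1}+\nabla H\,\nabla H^\top\Big).
\]
The matrix $\nabla^2H$ is singular, so $\det\Sigma=(p-1)^{-m}\omega_Z^2$. Therefore
\begin{equation}\label{crude}
q\le C_d\,\omega_Z ,
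\end{equation}
and (\ref{sant}) gives the first assertion.

\medskip\noindent{\bf Step 2. A one-dimensional inequality.}

\begin{lem}\label{LA}
Let $0<a<1$ and $\e>0$. There exist $\delta_0>0$ and a positive, bounded, locally Lipschitz function $w$ on $(0,1)$, with $\int_0^1w=1+\e$, that have the following property. If $g$ is Lipschitz on $[0,1]$ and $g(0)=g(1)=0$, then $wg$ is Lipschitz, and for every measurable $\rho$ with $|\rho-1|\le\delta_0$,
\begin{equation}\label{weight}
\int_0^1\rho\,g'\,(wg)'\,dt\ \ge\ \frac{\big(|g(a)|+2\delta_0\|g'\|_2\big)^2}{I(a)^2}.
\end{equation}
\end{lem}

\begin{proof}
The function $\psi(z)=\int_0^\infty s\,e^{sz-s^2/2}\,ds$ solves $\psi''-z\psi'=2\psi$, and so does $\psi(-z)$. Let $z_0=\Phi^{-1}(a)$ and define
\[
w_0(\Phi(z))=c\,\psi(\min(z,z_0))\,\psi(-\max(z,z_0)),
\]
with $c$ chosen so that $\int_0^1w_0=1$. Then $w_0$ is positive and continuous, $w_0$ and $Iw_0'$ are bounded, and $(I^2w_0')'=2w_0$ on $(0,a)$ and on $(a,1)$. Integrating this equation gives
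\[
\tfrac12\,I(a)^2\big(w_0'(a-)-w_0'(a+)\big)=1 .
\]
Put $h=w_0'/2+w_0I'/I$. The equations for $w_0$ and $I$ give $h'=-w_0(I'/I)^2$ away from $a$. Consequently
\[
g'(w_0g)'=w_0\Big(g'-\frac{I'}Ig\Big)^2+(hg^2)' .
\]
As $I$ is concave, $|w_0'|+|h|\le C/\min(t,1-t)$. Thus $w_0g$ is Lipschitz and $hg^2$ vanishes at $0$ and $1$. It follows that
\[
\int_0^1g'(w_0g)'\,dt\ge\big(h(a-)-h(a+)\big)g(a)^2=\frac{g(a)^2}{I(a)^2}.
\]
Take $w=w_0+\e$. Hardy's inequality gives $\|(wg)'\|_2\le C\|g'\|_2$, with $C$ depending only on $a$ and $\e$. So the left side of (\ref{weight}) is at least
\[
g(a)^2/I(a)^2+(\e-C\delta_0)\|g'\|_2^2 .
\]
Since $|g(a)|\le\|g'\|_2$, this proves (\ref{weight}) for small $\delta_0$.
\end{proof}

\noindent{\bf Step 3. Averaging over the tilts.}
The next lemma is the central point of the proof. Its hypothesis involves only first moments, while its conclusion has the Gaussian constant.

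\begin{lem}\label{LB}
For $0<a<1$ and $0<\e<1/10$ there is $\delta=\delta(a,\e)\in(0,1/4)$ with the following property. Let $p>0$ and $0<r\le\delta$, let $S$ be an orthogonal projection in $\R^m$, let $x_1,\ldots,x_N$ lie in the unit ball of $\R^m$, and let $c_1,\ldots,c_N>0$. For $|\theta|\le r$ put
\[
\rho_i=1+\la\theta,x_i\ra,\qquad\pi_i=\frac{c_i\rho_i^p}{\sum_kc_k\rho_k^p},\qquad u_i=\frac{x_i}{\rho_i},
\]
and let $\nu_\theta$ be the measure with masses $\pi_i$ at the points $u_i$. Assume that
\begin{equation}\label{hyp}
\sum_i\pi_i\,|x_i-S\theta|\le\delta r\qquad\text{for all }|\theta|\le r .
\end{equation}
Then the mean value of $|K_{\nu_\theta}(a)|$ over the ball $|\theta|\le(1-5\e)r$ is at most
\[
(1-5\e)^{-2m}\,\kappa_m\,I(a)^m\,p^{-m/2}.
\]
\end{lem}

\begin{proof}
Take $w$ and $\delta_0$ from Lemma \ref{LA}, and let $\delta=\min(\delta_0,\e/2,\e/\|w\|_\infty)$. We construct matrices that are Jacobians in two ways: with respect to $\theta$ and, after transposition, with respect to an auxiliary vector $v$. In both cases we use Minty's device \cite{M} of adding the identity to a nearly monotone map.

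\smallskip
{\it The maps of $\theta$.} Fix a permutation $\sigma$ of $\{1,\ldots,N\}$, and put $\alpha_j=\sum_{k\le j}\pi_{\sigma(k)}$. Let $x(t)$, $u(t)$, $\rho(t)$ be the step functions equal to $x_{\sigma(j)}$, $u_{\sigma(j)}$, $\rho_{\sigma(j)}$ on $(\alpha_{j-1},\alpha_j)$. With $\bar u=\sum\pi_iu_i$, define
\[
T_\sigma(\theta)=\int_0^1w(t)x(t)\,dt,\qquad Y(t)=\int_0^t(u(s)-\bar u)\,ds .
\]
We have $\nabla\pi_i=p\pi_i(u_i-\bar u)$, so $\nabla\alpha_j=pY(\alpha_j)$. Hence $T_\sigma$ is of class $C^1$, with Jacobian matrix
\[
T_\sigma'=p\sum_{j=1}^{N-1}w(\alpha_j)\big(x_{\sigma(j)}-x_{\sigma(j+1)}\big)Y(\alpha_j)^\top
=p\int_0^1x\,\big((wY)'\big)^\top dt .
\]
From $1-\la\theta,u_i\ra=1/\rho_i$ one obtains
\begin{equation}\label{xu}
x_i=\frac{\bar u}{1-\la\theta,\bar u\ra}+\rho_iB(u_i-\bar u),\qquad
B=\Id+\frac{\bar u\,\theta^\top}{1-\la\theta,\bar u\ra}.
\end{equation}
Here $\|B-\Id\|\le r/(1-2r)\le\e$. Since $\int_0^1(wY)'=0$, it follows that
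\[
T_\sigma'=BQ_\sigma,\qquad Q_\sigma=p\int_0^1\rho\,Y'\big((wY)'\big)^\top dt .
\]
For $v\in\R^m$ write $z=B^\top v$ and $g=\la z,Y\ra$. The bound on $B$ and Lemma \ref{LA} give
\begin{equation}\label{pos}
\la B^{-1}z,z\ra\ge(1-\e)|v|^2,\qquad
\la Q_\sigma z,z\ra\ge p\,\frac{(|g(a)|+2\delta_0\|g'\|_2)^2}{I(a)^2}.
\end{equation}
A matrix whose symmetric part is positive definite has positive determinant. Therefore $\Id+T_\sigma'=B(B^{-1}+Q_\sigma)$ has positive determinant.

By (\ref{hyp}), $|T_\sigma(\theta)-(1+\e)S\theta|\le\e r$. So the map
\[
\Psi(\theta)=(\Id+S)^{-1}\big(\theta+T_\sigma(\theta)\big)
\]
satisfies $|\Psi(\theta)-\theta|\le2\e r$ on the ball $|\theta|\le r$. Its Brouwer degree is $1$ at every point of norm less than $(1-2\e)r$. Its Jacobian is positive, so each such point has exactly one preimage. Thus $\Psi$ maps the ball of radius $(1-5\e)r$ injectively into the ball of radius $r$. As $\det(\Id+S)\le2^m$, we obtain, for every $\sigma$,
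\begin{equation}\label{deg}
\int_{|\theta|\le(1-5\e)r}\det\frac{\Id+T_\sigma'(\theta)}2\,d\theta\le\kappa_mr^m .
\end{equation}

\smallskip
{\it The map of $v$.} Let $\sigma(v)$ be the permutation that arranges the numbers $\la v,x_i\ra$ in nonincreasing order, ties being broken by the index. It does not depend on $\theta$. Fix $\theta$ and put
\[
G(v)=\tfrac12\big(\Id+T'_{\sigma(v)}\big)^\top v=\tfrac12\big(B^{-1}+Q_{\sigma(v)}\big)^\top z .
\]
Breaking ties differently does not change the function $\theta\mapsto\la v,T_\sigma(\theta)\ra$, nor its gradient $(T_\sigma')^\top v$. Hence $G$ is linear on each of finitely many closed convex cones covering $\R^m$, and is continuous. By (\ref{pos}), applied along segments, $G$ is strongly monotone as a function of $z$. It is therefore onto $\R^m$.

Let $K=K_{\nu_\theta}(a)$, $L=\sqrt p\,K/I(a)$ and $\sigma=\sigma(v)$. By (\ref{xu}), $\rho g'$ differs from $\la v,x(\cdot)\ra$ by a constant, so it is nonincreasing. For any $0\le\chi\le1$ with $\int_0^1\chi=a$ we then have
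\[
\int_0^1\chi g'\le\int_0^1\chi\rho g'+\delta_0\|g'\|_2
\le\int_0^a\rho g'+\delta_0\|g'\|_2\le g(a)+2\delta_0\|g'\|_2 .
\]
Since $0\in K$, this shows that $0\le M_K(z)\le|g(a)|+2\delta_0\|g'\|_2$. By (\ref{pos}),
\[
2\la G(v),z\ra\ge(1-\e)|v|^2+M_L(z)^2 .
\]
If $G(v)\in L$, the left side is at most $2M_L(z)$, and so
\[
(1-\e)|v|^2\le2M_L(z)-M_L(z)^2\le1 .
\]
Thus $L$ lies in the image under $G$ of the ball of radius $(1-\e)^{-1/2}$. Hence
\[
\frac{p^{m/2}}{I(a)^m}\,|K_{\nu_\theta}(a)|\le\int_{|v|^2\le1/(1-\e)}\det\frac{\Id+T'_{\sigma(v)}(\theta)}2\,dv .
\]
Integrate over $|\theta|\le(1-5\e)r$ and apply (\ref{deg}) for each $v$. The result is at most $(1-\e)^{-m/2}\kappa_m^2r^m$, which proves the lemma.
\end{proof}

\noindent{\bf Step 4. End of the proof of Proposition \ref{P}.}
Let $q_j$ be the functions (\ref{q}). By (\ref{crude}) and (\ref{L2}), they are bounded in $L^2(S^{d-1})$ for large $j$. Pass to a subsequence that realizes the upper limit and converges weakly to some $q_\infty$. Extend $q_\infty$ homogeneously with degree $-d$, the degree of $q_j$ and $\omega_V$. It suffices to prove that $q_\infty(e)\le A\,\omega_V(e)$ at every Lebesgue point $e$ of $q_\infty$ where $M_V$ has a second order expansion.

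Applying an invertible linear map $L$ to all the vectors and to $V$ replaces each function $f\in\{q_j,q_\infty,\omega_V\}$ by $|\det L|\,f(L^\top\xi)$. We may therefore assume that $e=e_d$ and
\begin{equation}\label{normal}
M_V(\theta,1)=1+\tfrac12|S\theta|^2+o(|\theta|^2),\qquad\theta\in\R^m,
\end{equation}
with $S$ an orthogonal projection. We shall show that (\ref{normal}) implies
\begin{equation}\label{claim}
q_\infty(e_d)\le A .
\end{equation}
This is enough. If $S=\Id$, then $\omega_V(e_d)=1$. Otherwise, stretching a direction of $\ker S$ preserves (\ref{normal}) and multiplies $q_\infty(e_d)$ by an arbitrary positive factor, so (\ref{claim}) forces $q_\infty(e_d)=0$.

Fix $0<\e<1/10$ and an integer $\ell>2d$, and let $\delta=\min_{0<k<\ell}\delta(k/\ell,\e)$. Let $\eta\le\delta$ be sufficiently small in terms of $\delta$ and $d$. In this step, $C,C_1,C_2$ depend only on $d$. Take $r\le\eta$ so small that, for all large $j$,
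\[
\big|H(\theta,1)-1-\tfrac12|S\theta|^2\big|\le\eta^2r^2\qquad(|\theta|\le2r).
\]
We omit the index $j$ from $H$, $p$ and $y$.

Write $y_i=(y_i',y_i'')\in\R^m\times\R$. For $|\theta|\le r$ and $\xi=(\theta,1)$, let $\mu_\theta$ place the masses $\pi_i$ of (\ref{q}) at the points $u_i=y_i'/\la\xi,y_i\ra$. Since $y_i/\la\xi,y_i\ra=(u_i,1-\la\theta,u_i\ra)$,
\begin{equation}\label{qD}
q_j(\theta,1)=p^{m/2}D(\mu_\theta)/d .
\end{equation}
For $|z|=\eta r$ we have
\[
\int|1+\la z,u\ra|^p\,d\mu_\theta(u)\le\Big(\frac{H(\theta+z,1)}{H(\theta,1)}\Big)^p
\le\big(1+\la z,S\theta\ra+C\eta^2r^2\big)^p .
\]
By Markov's inequality, for $s>0$,
\[
\mu_\theta\{u:\ \la z,u-S\theta\ra>C\eta^2r^2+s\}\le(1+s/2)^{-p}.
\]
Apply this to the vectors $z=\pm\eta re_k$. For some $c=c(d,\eta,r)>0$ and all large $j$ we get, uniformly in $|\theta|\le r$,
\begin{equation}\label{tail}
\int_{|u-S\theta|>C_1\eta r}(1+|u|)\,d\mu_\theta(u)\le e^{-cp}.
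\end{equation}

Keep only the nonzero $y_i$ with $|y_i'|\le|y_i''|$, and put $x_i=y_i'/y_i''$ and $c_i=|y_i''|^p$. The measure $\nu_\theta$ of Lemma \ref{LB} is the corresponding part of $\mu_\theta$, normalized to have mass one. The discarded atoms satisfy $|u_i|\ge1/2$, so they lie in the domain of integration in (\ref{tail}). Hadamard's inequality gives
\begin{equation}\label{DD}
D(\mu_\theta)\le D(\nu_\theta)+Ce^{-cp}.
\end{equation}
Moreover, $|x_i-u_i|\le r|u_i|$. By (\ref{tail}), the left side of (\ref{hyp}) is at most $C_2\eta r\le\delta r$ for large $j$. So Lemma \ref{LB} applies with each $a=k/\ell$, $0<k<\ell$.

By Brunn's theorem, $|K_{\nu_\theta}(a)|^{1/m}$ is concave in $a$. Hence $|K_{\nu_\theta}(\cdot)|$ is unimodal, and its maximum is at most $d$ times its integral. It also vanishes at $0$ and $1$. Therefore
\[
\Big(1-\frac{2d}\ell\Big)\int_0^1|K_{\nu_\theta}(a)|\,da\le\frac1\ell\sum_{k=1}^{\ell-1}|K_{\nu_\theta}(k/\ell)| .
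\]
Combine this with (\ref{lift}), (\ref{qD}), (\ref{DD}) and Lemma \ref{LB}, and let $j\to\infty$. The mean value of $q_\infty(\theta,1)$ over $|\theta|\le(1-5\e)r$ is at most
\[
\frac{m!\,\kappa_m}{(1-2d/\ell)(1-5\e)^{2m}}\cdot\frac1\ell\sum_{k=1}^{\ell-1}I(k/\ell)^m .
\]
Letting $r\to0$, and then $\e\to0$ and $\ell\to\infty$, gives (\ref{claim}). Proposition \ref{P} is proved.

By John's theorem, every body $Z_p(y)$ has a linear image lying between the centered balls of radii $1$ and $\sqrt d$. Such bodies form a compact subset of ${\cal K}$. Proposition \ref{P} and (\ref{sant}) therefore give
\begin{equation}\label{unif}
\limsup_{p\to\infty}\ \sup_y\ p^{-m/2}N_p(y)\le d\kappa_d\,A .
\end{equation}

\medskip\noindent{\bf Step 5. A factorization of the Gaussian radius.}

\begin{lem}\label{LC}
Let $R$ be the norm of a standard Gaussian vector in $\R^d$. Fix $0<\e<1$, and let $p=2(1+2\e)\ln n$. For large $n$ there is a random variable $\beta\ge0$, independent of $\zeta$, such that for all Borel sets $E\subset(0,\infty)$,
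\[
(1-\e)\PP\{R\in E\}\le\PP\{\beta\zeta\in E\}\le\PP\{R\in E\}+\tau_n ,
\]
where $\tau_n$ does not depend on $E$ and $n\tau_n\to0$.
\end{lem}

\begin{proof}
The density of $\ln R$ is $f(s)=c\exp(ds-e^{2s}/2)$. The variable ${\cal G}=p\ln\zeta$ has the standard Gumbel law, and $\E e^{\lambda{\cal G}}=\Gamma(1-\lambda)$ for $\lambda<1$. Put
\[
k=2(1+\e)\ln n,\quad s_0=\tfrac12\ln k,\quad\lambda_0=k/p,\quad\lambda(s)=\min(e^{2s}/p,\lambda_0).
\]
Note that $\lambda_0<1$ does not depend on $n$. Define
\[
h_1(s)=\frac{f(s)}{\Gamma(1-\lambda(s))}\le f(s),\qquad
h_2(s)=\frac{f(s)\,{\bf1}\{s>s_0-1/p\}}{\PP\{0\le{\cal G}\le1\}},
\]
and let $\tilde h_i(s)=\E h_i(s-{\cal G}/p)$.

For $s\le s_0$ and $p\ge d$,
\[
\frac{f(s-x/p)}{f(s)}=\exp\Big(-\frac{dx}p+\lambda(s)\,\frac p2\big(1-e^{-2x/p}\big)\Big)\le e^{\lambda_0x}+e^{-x}.
\]
For fixed $x$, this ratio is $e^{\lambda(s)x}+o(1)$ and $\lambda(s-x/p)=\lambda(s)+o(1)$, uniformly in $s\le s_0$. By dominated convergence, $\tilde h_1/f\to1$ uniformly on $(-\infty,s_0]$. On $(s_0,\infty)$ we have $\tilde h_2\ge f$, because $f$ decreases on $[s_0-1/p,\infty)$ for large $n$.

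Put $\tau_n=\int_{s_0}^\infty\tilde h_1+\int h_2$. Markov's inequality with exponent $k$ and Stirling's formula give
\begin{align*}
\tau_n&\le\PP\{R\zeta>\sqrt k\}+C\,\PP\{R>e^{-1/p}\sqrt k\}\\
&\le C'k^{-k/2}\,\E R^k=O(k^{d/2}e^{-k/2})=o(1/n).
\end{align*}
For large $n$ the function $(1-\e/2)h_1+h_2$ has integral at most $1$. Let it be the density of $\ln\beta$ on $\{\beta>0\}$, and put the remaining mass at $\beta=0$. On $(-\infty,s_0]$ we have $(1-\e)f\le(1-\e/2)\tilde h_1\le f$ for large $n$. Both inequalities of the lemma follow.
\end{proof}

\noindent{\bf Step 6. The upper bounds.}
Each $f_k$ is lower semicontinuous on polytopes in the Hausdorff metric \cite{EGK}. For each $n$, add small independent nondegenerate centered Gaussian vectors to $X_1,\ldots,X_n$. By Fatou's lemma, they can be taken so small that each $\E f_k(W_n)$ decreases by at most $1$ and, in Theorem \ref{T2}(i), the convergence to $V$ is preserved. So we may assume that the vectors are nondegenerate, provided their laws are allowed to depend on $n$.

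For independent symmetric random vectors $X=(X_1,\ldots,X_n)$, let ${\cal F}(X)$ be the mean number of $d$-element sets $J$ such that $X_J$ is a basis and $\la\xi_J,X_i\ra\le1$ for all $i\notin J$. Here $\xi_J$ is defined by $\la\xi_J,X_i\ra=1$, $i\in J$. Thus
\begin{equation}\label{F}
{\cal F}(X)=\sum_J\E\Big[{\bf1}\{X_J\text{ is a basis}\}\prod_{i\notin J}\PP\{\la\xi,X_i\ra\le1\}\Big|_{\xi=\xi_J}\Big].
\end{equation}
By symmetry, each factor in the product is at least $1/2$. If a facet of $W_n$ is not counted in (\ref{F}), then all the other points lie beyond its hyperplane. Hence, for $n>d$,
\[
\E f_{d-1}(W_n)\le{\cal F}(X)+\binom nd2^{d-n}.
\]

Write $X_i=R_iU_i$, where $R_i$ is distributed as $R$ and $U_i$ is an independent linear image of a uniform unit vector. Put $X_i^*=\beta_i\zeta_iU_i$, using independent copies of the variables of Lemma \ref{LC}. For Borel sets $E\subset\R^d\setminus\{0\}$,
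\begin{equation}\label{comp}
(1-\e)\PP\{X_i\in E\}\le\PP\{X_i^*\in E\}\le\PP\{X_i\in E\}+\tau_n .
\end{equation}
In (\ref{F}), use the first inequality for $i\in J$ and the second for $i\notin J$. This gives
\[
{\cal F}(X)\le(1-\e)^{-d}(1+2\tau_n)^n{\cal F}(X^*).
\]

Next we pass to a random half of the points, as in the sampling method of Clarkson and Shor \cite{CS}. Let $\chi_i$ be independent fair $\{0,1\}$-valued variables, and put $y_i=\chi_i\beta_iU_i$, so that $\zeta_iy_i=\chi_iX_i^*$. By symmetry,
\begin{equation}\label{half}
\chi_i|\la\xi,X_i^*\ra|\quad\text{has the same law as}\quad\max(\la\xi,X_i^*\ra,0).
\end{equation}
Count the facets of $\co\{\pm\chi_iX_i^*\}$ by their index sets $J$. There are $2^d$ choices of signs, and the probability that $\chi_i=1$ for all $i\in J$ is $2^{-d}$. By (\ref{half}), the other indices contribute the same factors as in (\ref{F}). Hence ${\cal F}(X^*)=\E N_p(y)$. Altogether, with $p=(1+2\e)b(n)^2$,
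\begin{equation}\label{red}
\E f_{d-1}(W_n)\le(1-\e)^{-d}(1+o(1))\,\E N_p(y)+o(1),
\end{equation}
uniformly in the covariances. By (\ref{unif}) and (\ref{const}), letting $\e\to0$ gives the upper bound in Theorem \ref{T1}. The lower bound is (\ref{ray}).

Now let $W_n/c_n\to V$ in probability, and fix $\xi\ne0$. The relation $\max_i\la\xi,X_i\ra/c_n\to M_V(\xi)$ in probability is equivalent to
\[
\sum_{i\le n}\PP\{\la\xi,X_i\ra>tc_n\}\to
\begin{cases}\infty,&0<t<M_V(\xi),\\0,&t>M_V(\xi).\end{cases}
\]
By (\ref{comp}), the same holds for $X^*$. By (\ref{half}), $\max_i\zeta_i|\la\xi,y_i\ra|/c_n\to M_V(\xi)$ in probability. Given $y$, this maximum is distributed as $\zeta H(\xi)$, and $\zeta\to1$ in probability. Thus $H(\xi)/c_n\to M_V(\xi)$ in probability for every $\xi$.

Convergence of support functions on a countable dense set implies Hausdorff convergence. Passing to almost surely convergent subsequences, we conclude that $Z_p(y)/c_n\to V$ in probability. By Proposition \ref{P}, the variables $p^{-m/2}N_p(y)$ are uniformly bounded, and their excess over $d\kappa_dA\,\Omega(V)$ tends to zero in probability. Now (\ref{red}) and (\ref{const}) prove Theorem \ref{T2}(i).

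For nondegenerate vectors and $n>d$, the polytope $W_n$ is almost surely simplicial. So $f_k\le\binom d{k+1}f_{d-1}$. Also $f_0=f_1$ if $d=2$, while $f_0=2+f_2/2$ and $f_1=3f_2/2$ if $d=3$. With the perturbation made at the start of this step, Theorem \ref{T1} gives parts (a) and (b) of Corollary \ref{C}. Part (c) follows from Theorem \ref{T2}(i) and (\ref{sant}).

\medskip\noindent{\bf Step 7. The extremal sequences.}
As in \cite{DP2,D}, we use Gaussian vectors carried by lines. Let $U_1,U_2,\ldots$ be independent with the cone measure on $\partial V$, which is the radial projection of the uniform law on $V$. Let $\gamma_k$ be independent standard normal variables, and put $X_k=\gamma_kU_k$. We show that almost every fixed realization of $\{U_k\}$ gives the sequence required in Theorem \ref{T2}(ii).

The second moments are bounded, and $W_n\subset\max_{k\le n}|\gamma_k|\,V$. For each nonempty set $O$ in a countable base of $\partial V$, the indices with $U_k\in O$ have positive density. Hence $\max\{\gamma_k:k\le n,\ U_k\in O\}/b(n)\to1$ almost surely. As $\max_{k\le n}|\gamma_k|/b(n)\to1$ as well, $W_n/b(n)\to V$ with probability $1$.

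By part (i), only a lower bound for the number of facets is needed. For $n>d$, the sets $J$ counted in (\ref{F}) almost surely give distinct facets. The density of $1/\gamma_k$ is $s^{-2}\varphi(1/s)$. Changing variables as in Step 1, we get, for fixed $\{U_k\}$,
\[
\E f_{d-1}(W_n)\ge\int_{\R^d}D_n(\xi)P_n(\xi)\,d\xi=b(n)^m\int_{S^{d-1}}\tilde q_n(e)\,de,
\]
where
\begin{gather*}
D_n(\xi)=\sum_{\#J=d}|\det U_J|\prod_{i\in J}\frac{\varphi(1/\la\xi,U_i\ra)}{\la\xi,U_i\ra^2},\qquad
P_n(\xi)=\prod_{i\le n}\Phi\Big(\frac1{|\la\xi,U_i\ra|}\Big),\\
\tilde q_n(e)=b(n)^{-m}\int_0^\infty D_n(e/t)P_n(e/t)\,t^{-d-1}\,dt .
\end{gather*}
By Fubini's theorem, Fatou's lemma and (\ref{const}), it suffices to prove that
\begin{equation}\label{low}
\liminf_n\tilde q_n(e)\ge A\,\omega_V(e)\quad\text{almost surely,}
\end{equation}
for each fixed $e$ where $M_V$ has a second order expansion with $\omega_V(e)>0$.

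The cone measure is equivariant under linear maps, and $\tilde q_n$ transforms like $\omega_V$. So we may assume that $e=e_d$ and that (\ref{normal}) holds with $S=\Id$. Near $e_d$, the boundary of $V$ then consists of the points $(x,1-\psi(x))$, where $\psi$ is the Legendre transform of $M_V(\cdot,1)-1$. Thus $\psi(x)=|x|^2/2+o(|x|^2)$. In the coordinate $x$, the cone measure has density $(1-\psi+\la x,\nabla\psi\ra)/(d|V|)$, which tends to $1/(d|V|)$ as $x\to0$.

For $U\in\partial V$ and $s=|\la e_d,U\ra|$ put
\[
g_t(U)=\frac{1-\Phi(t/s)}{1-\Phi(t)},\qquad h_t(U)=\frac{\varphi(t/s)}{s^2\varphi(t)} .
\]
For $t\ge2$, both are at most $s^{-2}\exp(-t^2(s^{-2}-1)/2)\le1$. They are exponentially small in $t^2$ outside any fixed neighbourhood of $\pm e_d$. Near $\pm e_d$, after the substitution $x=z/t$, both tend to $e^{-|z|^2/2}$ and are dominated by $Ce^{-c|z|^2}$. With $c_V=2(2\pi)^{m/2}/(d|V|)$, it follows that as $t\to\infty$,
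\begin{equation}\label{lap}
\begin{gathered}
\E g_t(U_1)\sim c_Vt^{-m},\\
\E\Big[|\det(U_1,\ldots,U_d)|\prod_{i\le d}h_t(U_i)\Big]\sim(c_Vt^{-m})^d\,t^{-m}D(\gamma).
\end{gathered}
\end{equation}

In the integral defining $\tilde q_n(e_d)$, substitute $\lambda=nc_Vt^{-d}\varphi(t)$. Then $|d\lambda|=\lambda(t+d/t)\,dt$, and $t\sim b(n)$ for fixed $\lambda$. The two kernels in (\ref{lap}) are bounded, and their means are at least a fixed negative power of $\ln n$. By Hoeffding's inequality \cite{H}, a $U$-statistic of fixed order with bounded kernel deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$. By the Borel--Cantelli lemma, both $U$-statistics are almost surely equivalent to their means. Since $1-\Phi(t)\sim\varphi(t)/t$, for each fixed $\lambda$ we have almost surely
\[
P_n(e_d/t)\to e^{-\lambda},\qquad D_n(e_d/t)\sim\frac{\lambda^d}{d!}\,t^{3d-m}D(\gamma).
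\]
The total power of $t$ in the integrand is $(3d-m)-(d+1)-1=m$. Another application of Fubini's theorem and Fatou's lemma gives, almost surely,
\[
\liminf_n\tilde q_n(e_d)\ge\frac{D(\gamma)}{d!}\int_0^\infty\lambda^{d-1}e^{-\lambda}\,d\lambda=A .
\]
This is (\ref{low}), and the proof is complete. \hfill$\Box$

\bigskip
\noindent{\bf Remark 1.} Theorem \ref{T1} is uniform in the covariances. By conditioning, it remains true for independent vectors whose laws are arbitrary mixtures of centered Gaussian laws.

\medskip
\noindent{\bf Remark 2.} Neither independence nor centering can be dropped. If $Y,Y'$ are independent standard Gaussian vectors in the plane, the points $Y\cos k+Y'\sin k$ lie on an ellipse, and $W_n$ has $n$ edges. The same number occurs with high probability for sufficiently small independent Gaussian perturbations of the vertices of a convex $n$-gon.

\medskip
\noindent{\bf Remark 3.} The polar of the polytope in Step 1 is the zero cell of a Poisson hyperplane process with distance exponent $p$ and a discrete even directional distribution. The isotropic version is studied in \cite{KTZ}. For $p=1$, isotropy is known to maximize the mean number of vertices of the zero cell, as a consequence of the Blaschke--Santal\'o inequality \cite[Section 10.4]{SW}. Inequality (\ref{unif}) is a counterpart of that result for $p\to\infty$.

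\medskip
\noindent{\bf Remark 4.} We do not know whether identically distributed vectors maximize $\E f_{d-1}(W_n)$ for each finite $n$. For $d\ge4$ and $k\le d-3$, Corollary \ref{C}(a) has the right order by \cite{AS,BV}, but we have not determined the best constant.

\noindent{\bf Abstract}

\medskip
For $n$ independent centered Gaussian vectors in $\R^d$ with arbitrary covariances, where $d\ge2$ is fixed, we prove that the largest possible mean number of facets of the convex hull is asymptotic to $2^dd^{-1/2}(\pi\ln n)^{(d-1)/2}$. This is the value found by R\'enyi, Sulanke and Raynaud for identically distributed vectors. If the normalized hulls converge in probability to a centrally symmetric convex body $V$ with nonempty interior, the bound is multiplied by the normalized centro-affine surface area of $V$, and it is attained for every such $V$. Hence ellipsoids are the only limit bodies compatible with the maximal asymptotic mean number of facets.

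\end{document}
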